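# Clarkson's Bound for Linear Programming Without Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Clarkson's theorem that a linear program with $n$ constraints and $d$ variables can be solved by a Las Vegas algorithm in expected time

$$O(d^2n)+(\log n)\,O(d)^{d/2+O(1)}+O(d^4\sqrt n\log n),$$

when arithmetic operations and random choices have unit cost. The proof yields the smaller bound

$$O(d^2n)+O(\log(d+1))^{2d}$$

for every input, with absolute constants. The algorithm is a sampling recursion with Seidel's algorithm at the leaves. It needs neither iterative reweighting nor the simplex method, and the only theorem quoted without proof is Helly's. Clarkson's separate bound for integer programming is not treated.

## 1 Introduction

Megiddo [Meg84] showed that linear programs in a fixed dimension can be solved in linear time. Clarkson [Cla95, Theorem 3.5] reduced the leading term to $O(d^2n)$, with the first bound displayed above. His proof combines three algorithms. A sampling loop cuts the number of constraints to $O(d\sqrt n)$. An iterative reweighting scheme, analyzed by comparing two rates of exponential growth, cuts it to $O(d^2)$. The simplex method then solves the small problems, in a time bounded through the upper bound theorem for polytopes.

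Later work shortened the parts of this argument. Gärtner and Welzl [GW01] gave a simple sampling lemma, and removed from the first stage the test that rejects bad samples. Brise and Gärtner [BG11] removed the corresponding test from the second stage. Assadi, Karpov and Zhang [AKZ19] analyzed reweighting with a variable multiplier. Together these give the simplest proofs we know, and reweighting remains in them. Its purpose is to keep the number of small problems logarithmic in $n$.

The key observation here is that about $\sqrt n$ small problems can be afforded. A count by levels shows that plain recursive sampling generates an expected $O(d\sqrt n)$ problems with $d^{O(1)}$ constraints each. If each takes time $t$, their total cost is of order

$$d\sqrt n\,t\le d^2n+t^2 .$$

So doing without reweighting only squares the cost of one small problem. There is room for that. Seidel's algorithm [Sei91] is usually quoted as taking time $O(d!\,m)$ on $m$ constraints, but for $m=d^{O(1)}$ it takes only $t=O(\log(d+1))^d$. Then $t^2$ is well below $O(d)^{d/2}$. The weights, the simplex method and the upper bound theorem all drop out. Rejection tests and tail estimates are also unnecessary, since only first moments are used.

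The ingredients are due to others. The sampling loop is Clarkson's recursive algorithm with new parameters and without its rejection test. A shrinking factor polynomial in $d$ appears in the deterministic algorithms of [CM96, Cha18]. Lemma 3.1 is the standard link between Helly's theorem and optimization (see [Ame94]), and Lemma 3.2 is the sampling lemma of [GW01] for independent coins. The count in Lemma 3.4 is Welzl's [Wel91]. The passage to a nearest point problem follows Mangasarian and Meyer [MM79]. We prove each of these in the form needed. The contribution of this paper is the count in Theorem 3.5, and the resulting fact that these two elementary algorithms already give Clarkson's bound.

Section 2 describes the problem and the algorithm, Section 3 contains the analysis, and Section 4 has some remarks on its scope.

## 2 Linear programming

### 2.1 The problem

We are to find $\max\{c\cdot x\mid Ax\le b\}$, where $A$ is an $n\times d$ matrix and $n,d\ge1$. An arithmetic operation, a comparison, or the choice of a random integer from a given range takes unit time. Let $S$ be the set of constraints. For $T\subseteq S$, let $\mathcal P(T)$ be the set of points satisfying all constraints of $T$. The boundary hyperplane of a constraint $h$ is $\partial h$.

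We may assume that $\mathcal P(S)\ne\emptyset$. Indeed, the program $\max\{s\mid Ax+s\mathbf 1\le b,\ s\le0\}$ is feasible and bounded, and has value $0$ exactly when $\mathcal P(S)\neq\emptyset$. Solving it first, with one more variable and one more constraint, does not change the form of our bound.

It is convenient to solve a problem whose answer is always unique. Fix a point $p$. For a flat (affine subspace) $F$ meeting $\mathcal P(T)$, let $x_F(T)$ be the point of $F\cap\mathcal P(T)$ nearest to $p$. It exists and is unique because this set is closed and convex. Write $x(T)$ when $F=\mathbb R^d$. Our algorithm computes $x(S)$, using $p$ in only two ways: it projects $p$ onto a flat cut out by at most $d$ boundary hyperplanes, and it tests such a projection against a constraint.

To solve the linear program, take $p=Mc$ with $M$ a large symbolic number. The projection of $Mc$ onto a flat is $u+Mv$, where $u$ is the projection of the origin, and $v$ is the projection of $c$ onto the direction space of the flat. Linear algebra gives $u$ and $v$ in $O(d^3)$ time. For large $M$, this point violates $a\cdot x\le\beta$ exactly when $(a\cdot v,\ a\cdot u-\beta)$ is lexicographically positive, which is an $O(d)$ test. Only finitely many tests are possible, so the symbolic run agrees with the true run for all sufficiently large $M$. It therefore returns $u,v$ with $x(S)=u+Mv$ for all such $M$.

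If $v\ne0$, then $c\cdot v=\|v\|^2>0$, and the feasible points $u+Mv$ show that the program is unbounded. If $v=0$, then every feasible $y$ has $\|u-Mc\|\le\|y-Mc\|$, that is,

$$2M\,c\cdot(y-u)\le\|y\|^2-\|u\|^2\qquad\text{for all large }M.$$

Hence $c\cdot y\le c\cdot u$, and equality implies $\|u\|\le\|y\|$. So $u$ is the optimal solution of least norm, as in [Cla95].

### 2.2 The algorithm

Put

$$D=d+1,\qquad q=\frac1{2D^2},\qquad n_0=4D^6 .$$

The function Sample of Figure 1 computes $x(S)$. In each round it solves a random sample, together with the constraints found to be violated in earlier rounds.

```
function Sample(S)
  if |S| ≤ n₀ then return Seidel(S, ℝ^d)
  G ← ∅
  repeat
    form R by taking each h ∈ S independently with probability q
    x ← Sample(G ∪ R)
    V ← {h ∈ S | x violates h}
    G ← G ∪ V
  until V = ∅
  return x
```

*Figure 1: The sampling recursion.*

Small problems go to the function of Figure 2, which computes $x_F(S)$ whenever $F$ meets $\mathcal P(S)$.

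```
function Seidel(S, F)
  if S = ∅ then return the projection of p onto F
  choose h ∈ S uniformly at random
  x ← Seidel(S \ {h}, F)
  if x satisfies h then return x
  return Seidel(S \ {h}, F ∩ ∂h)
```

*Figure 2: Seidel's algorithm for the nearest point.*

## 3 Time complexity analysis

One geometric lemma serves both functions. It uses Helly's theorem [Mat02, §1.3]: if finitely many convex sets in a $k$-dimensional flat have no common point, then some $k+1$ or fewer of them have none.

Call $h\in S$ *essential* for $S$ (in $F$) if $x_F(S\setminus\{h\})$ violates $h$.

**Lemma 3.1** *Let $F$ be a $k$-dimensional flat meeting $\mathcal P(S)$. There is a set $B\subseteq S$ with $|B|\le k$ such that, for every $T\subseteq S$, the point $x_F(T)$ either equals $x_F(S)$ or violates a constraint of $B$. In particular, at most $k$ constraints are essential.*

*Proof.* Let $x=x_F(S)$ and $U=\{y\in F\mid\|y-p\|<\|x-p\|\}$. The convex sets $U$ and $h\cap F$, for $h\in S$, have no common point. By Helly's theorem, some $k+1$ or fewer have none. One of these is $U$, since $x$ lies in all the others. The rest give a set $B$ of at most $k$ constraints with $x_F(B)=x$.

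Now $x_F(T)$ is at least as near to $p$ as $x$ is. If it satisfies $B$, then it equals $x$, by the uniqueness of $x_F(B)$. Finally, if $h$ is essential, then $x_F(S\setminus\{h\})$ differs from $x$ and violates only $h$, so $h\in B$. $\Box$

The next two lemmas concern Sample, so $F=\mathbb R^d$.

**Lemma 3.2** *In any round, given the earlier rounds, the expected number of constraints of $S$ violated by $x(G\cup R)$ is at most $d/q$.*

*Proof.* Let $Q=G\cup R$, and let $V$ be the set of violated constraints. For $h\in S$, let $A_h$ be the event that $x(Q\setminus\{h\})$ violates $h$. This event is independent of whether $h\in R$. If $h\in V$, then $h\notin Q$, so $A_h$ occurs. If $A_h$ occurs and $h\in R$, then $h$ is essential for $Q$. By Lemma 3.1,

$$q\,\mathbf E|V|\le\sum_{h\in S}q\Pr[A_h]=\sum_{h\in S}\Pr[A_h\text{ and }h\in R]\le d.\qquad\Box$$

The *size* of a call to Sample is its number of constraints. The call is *large* if its size exceeds $n_0$, and *small* otherwise.

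**Lemma 3.3** *Consider a large call of size $n$, and suppose that its recursive calls return the correct points. Then it returns $x(S)$ after at most $D$ recursive calls, and the expected sum of their sizes is at most $n/D$.*

*Proof.* If $V=\emptyset$, then $x(G\cup R)$ satisfies $S$, so it equals $x(S)$. Otherwise, by Lemma 3.1, $V$ contains a constraint of $B$. That constraint was not yet in $G$, since $x(G\cup R)$ satisfies $G$. Hence at most $d$ rounds have $V\neq\emptyset$, and there are at most $D$ rounds in all.

At the start of any round, $G$ is the union of at most $d$ earlier sets $V$. Count the size of a call that is not made as zero. By Lemma 3.2, each of the $D$ possible calls then has expected size at most

$$qn+\frac{d^2}{q}\le\frac n{2D^2}+2D^4\le\frac n{D^2},$$

where the last step uses $n>4D^6$. $\Box$

For the small problems, let $H_m=1+\frac12+\dots+\frac1m$, with $H_0=0$.

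**Lemma 3.4** *If $|S|=m$ and $F$ is a $k$-dimensional flat meeting $\mathcal P(S)$, then* Seidel$(S,F)$ *returns $x_F(S)$ in expected time $O\big(d^3(m+1)(1+H_m)^k\big)$.*

*Proof.* Correctness is by induction on $m$, the case $m=0$ being clear. Let $x=x_F(S\setminus\{h\})$ and $y=x_F(S)$. If $x$ satisfies $h$, then $x=y$. Otherwise $y\in\partial h$, for if not, a short step from $y$ toward $x$ would stay in $F\cap\mathcal P(S)$ and get nearer to $p$. The flat $F\cap\partial h$ then contains $y$ but not $x$. So it has dimension $k-1$, and the second call returns $y$.

We claim that the expected number of leaves in the recursion tree is at most $(1+H_m)^k$. There is one leaf if $m=0$ or $k=0$. Otherwise the second call is made only when $h$ is essential, which has probability at most $k/m$. By induction and the binomial theorem, the expected number of leaves is at most

$$(1+H_{m-1})^k+\frac km(1+H_{m-1})^{k-1}\le\Big(1+H_{m-1}+\frac1m\Big)^k=(1+H_m)^k.$$

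Every call lies on a path of $m+1$ calls from the root to a leaf. With $S$ kept in an array and $h$ swapped to its end, each call does $O(d^3)$ work of its own. $\Box$

**Theorem 3.5** *Suppose that $\mathcal P(S)\neq\emptyset$, that $|S|=n\geq1$, and that every small call takes expected time at most $t$. Then* Sample$(S)$ *returns $x(S)$ in expected time $O(d^2n+t^2)$.*

*Proof.* Consider the tree of calls to Sample that results when every recursive call is taken to return the correct point. We will see that it is finite with probability one. When it is finite, induction from the leaves shows that it is the tree actually executed, and that the answer is correct.

By Lemma 3.3, level $j$ of the tree has at most $D^j$ calls, and their expected total size is at most $n/D^j$. The expected number of large calls is therefore at most

$$\sum_{j\ge0}\min\{D^j,\ n/D^j\}\le4\sqrt n,$$

because the terms with $D^j\le\sqrt n$ and the remaining terms form two geometric series, each with sum at most $2\sqrt n$. The expected number of small calls is then at most $1+4D\sqrt n$. In particular, the tree is finite with probability one.

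A large call of size $m$ makes at most $D$ passes over its constraints, so it does $O(d^2m)$ work of its own. The expected total time is thus

$$O(d^2)\sum_{j\ge0}\frac n{D^j}+O(d\sqrt n\,t)=O(d^2n+d\sqrt n\,t)=O(d^2n+t^2).\qquad\Box$$

**Theorem 3.6** *In the unit-cost model, there is a Las Vegas algorithm that, given any linear program with $n$ constraints and $d$ variables, finds an optimal solution or reports that the program is infeasible or unbounded, in expected time*

$$O(d^2n)+O(\log(d+1))^{2d}.$$

*The constants are absolute. In particular, the time is $O(d^2n)+O(d)^{d/2}$, which is within Clarkson's bound.*

*Proof.* By §2.1, it suffices to compute $x(S)$ for feasible $S$. A small call has $m\le4D^6$ constraints, so $1+H_m=O(\log D)$. By Lemma 3.4, we can take

$$t=O(D^9)\cdot O(\log D)^d=O(\log D)^d,$$

since $D^9\le 512^d$. Theorem 3.5 gives the first bound. The second follows from $(\log D)^2=O(\sqrt d)$. $\Box$

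## 4 Concluding remarks

Theorem 3.6 establishes Clarkson's time bound by a different algorithm from his, and one feature of his algorithm is lost. It solves an expected $O(d^2\log n)$ small problems, where our bound is $O(d\sqrt n)$. The difference matters when the cost of a small problem is not bounded in terms of $d$. This is the case in integer programming, where the cost depends on the bit length of the input, and our argument does not give [Cla95, Theorem 4.3].

The aim here is a short proof, and faster algorithms are known. The subexponential methods of Kalai [Kal92] and of Matoušek, Sharir and Welzl [MSW96], combined with both of Clarkson's stages, take expected time $O(d^2n)+e^{O(\sqrt{d\log d})}$. Strongly polynomial algorithms have recently been announced; see [LTF26] and the work of OpenAI described there. None of these results is used above. Since Theorem 3.5 allows any solver for the small problems, and squaring preserves the forms $e^{O(\sqrt{d\log d})}$ and $d^{O(1)}$, solvers of either speed can also be used without reweighting.
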